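\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Ib}{\bar I}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}

\title{The Price of Feasibility for SIR Epidemics\\ with Time-Varying Rates and Imported Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much isolation is wasted by not knowing the future of an SIR epidemic whose infected fraction must stay below a threshold $\Ib$. The transmission, removal and importation rates are arbitrary measurable functions within given bounds, and isolation capacity is ample. Imports are small compared with $\Ib$ but at least $\eps$ times the transmission rate. A policy is compared with a planner who knows all rates in advance. If $\eps\ge 2\Ib^{3/2}$, isolating only at the threshold is exactly optimal, however the rates vary. The constant $2$ is sharp as $\Ib\to0$: for $\eps=\mu\Ib^{3/2}$ with $\mu\in(0,2)$ fixed, the least worst-case additional cost of a deterministic policy is asymptotic to a positive constant times $\Ib^{-3/4}$. We determine this constant through a scalar differential equation. The threshold policy attains it, and perfect forecasts over a window of length $o(1/\Ib)$ do not lower it. The same formula holds when $\mu\to0$ and $\eps\gg\Ib^2\log(1/\Ib)$. For smaller $\eps$, and in a closed population, every deterministic causal policy loses order $1/\Ib$ in the worst case, which is the order of the entire cost. We also give finite-horizon upper and lower bounds for sampled, noisy measurements.
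\end{abstract}

\section{Introduction}

Keeping prevalence below a capacity limit at least cost is a basic problem of epidemic control. For an SIR model with known constant rates the solution is simple: wait until prevalence reaches the threshold, and then intervene just enough to stay there. Miclo, Spiro and Weibull proved this for social distancing~\cite{miclo}. Acemoglu et al.\ proved it for testing and isolation, and also treated monotone transmission rates~\cite{acemoglu}. Optimal plans can, however, be very sensitive to errors~\cite{morris}. She, Xin, Sundaram and Par\'e~\cite{she} therefore asked how much optimality must be given up to guarantee feasibility. They estimate constant rates from noisy samples, overestimate the severity of the epidemic, and express the additional cost of that strategy through its switching times. They leave time-varying models to future work.

Seasons, variants and behavior make real transmission rates neither constant nor monotone. The missing information then concerns the future, and better estimation cannot supply it. Feedback has been advocated as a substitute for prediction~\cite{heusden}, and several designs give safety or decay guarantees under uncertainty~\cite{berger,samadi,talaei}. Their cost is harder to assess, because with time-varying rates less transmission can lead to more infections~\cite{chikina}. To our knowledge, no earlier work determines how close any feasible policy can come to the optimal cost when the rates vary arbitrarily.

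We answer this question asymptotically for the cost and constraint of~\cite{acemoglu,she}. The answer depends on imported cases, which are a classical ingredient of epidemic models~\cite{bartlett,brauer}. Suppose that the rates are bounded, isolation capacity is ample, and imports are small but at least $\eps=\mu\Ib^{3/2}$ times the transmission rate (Assumption~\ref{as}). All policies are deterministic. Our contributions are as follows.
\begin{itemize}
\item We prove a comparison principle that holds for all such rates. No feasible control can bring the susceptible fraction more than $\sqrt{\Ib}\,G(\mu)$ below that of the threshold policy, where $G$ is defined by a scalar differential equation. Since $G(\mu)=0$ for $\mu\ge2$, the threshold policy is then exactly optimal (Theorem~\ref{thm:comp}, Corollary~\ref{cor:opt}).
\item We show that, as $\Ib\to0$, the least worst-case additional cost over all causal policies is asymptotic to $\Phi(\mu)/\sqrt\eps$, where $\Phi$ is an explicit integral of $G$. This holds for fixed $\mu\in(0,2)$, and for $\mu\to0$ with $\eps\gg\Ib^2\log(1/\Ib)$. The threshold policy attains this value, and perfect forecasts of length $o(1/\Ib)$ do not improve it (Theorem~\ref{thm:main}).
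\item We show that every causal policy has worst-case additional cost at least of order $1/\Ib$ when $\eps=O(\Ib^2\log(1/\Ib))$, and also when there are no imports (Corollary~\ref{cor:few}, Proposition~\ref{prop:closed}).
\item We give a policy that uses only samples with step $h$ and error $v$. For small $v/\Ib+h$ it adds $O(v/\Ib+h)$ per unit time to our finite-horizon bound, apart from a start-up term. This order cannot be improved on the horizon $1/\Ib$ (Theorem~\ref{thm:noise}).
\end{itemize}

The exponent $3/2$ has a simple explanation. Two nearby trajectories close to the threshold oscillate around each other with frequency about $\sqrt{\Ib}$, and imports damp the oscillation at rate $\eps/\Ib$. Below critical damping, a planner who first falls behind in building immunity can later overtake every policy that did not do the same.

Comparison with a clairvoyant planner, and lower bounds by an adversary who chooses between two continuations, come from online algorithms~\cite{borodin}. See~\cite{goel} for this benchmark in control and~\cite{saligrama} for lower bounds for safe controllers. The phase-plane argument that yields the constant $2$ resembles the one for the minimal speed of a travelling front~\cite{kpp}.

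Section~\ref{sec:form} formulates the problem. Section~\ref{sec:comp} proves the comparison principle, and Section~\ref{sec:cost} determines the least additional cost. Section~\ref{sec:noise} treats measurements, and Section~\ref{sec:conc} concludes.

\subsection*{Notation}
We write $x^+=\max\{x,0\}$, $f\sim g$ if $f/g\to1$, $f\gg g$ if $f/g\to\infty$, and $f\asymp g$ if $f/g$ stays between two positive constants. The letters $c,C$ denote positive constants that may change from line to line. Relations between derivatives hold almost everywhere.

\section{Problem Formulation}\label{sec:form}

This section defines the model, the admissible policies and their additional cost.

\subsection{Isolation under Time-Varying Rates}

The susceptible and infected fractions satisfy
\begin{equation}\label{eq:model}
\dot S=-\beta(t)SI,\qquad \dot I=\big(\beta(t)S-\gamma(t)-u(t)\big)I+m(t),
\end{equation}
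with $0<I(0)\le\Ib$ and $S(0)=1-I(0)$. Here $\beta$ is the transmission rate, $\gamma$ the removal rate, and $m$ the arrival rate of infected individuals from outside. The control is a measurable isolation rate $u(t)\in[0,\bar u]$. With constant $\beta,\gamma$ and $m=0$, this is the model of~\cite{she}.

We fix constants $0<\beta_-<1$, $0<\rho_-<1<\rho_+$ and $\bar u\ge1$. The threshold satisfies $\Ib^{1/4}\le\rho_-/2$, and $0\le\eps\le\Ib^{5/4}$. Throughout,
\[
\mu=\eps/\Ib^{3/2}.
\]

\begin{assumption}\label{as}
The rates are measurable and satisfy, for all $t\ge0$,
\[
\beta_-\le\beta\le1,\qquad \rho_-\le\gamma/\beta\le\rho_+,\qquad \eps\le m/\beta\le\Ib^{5/4}.
\]
\end{assumption}

A \emph{scenario} is a choice of $I(0)$ and of such rates. The bound $\beta\le1$ fixes the unit of time. The basic reproduction number $\beta/\gamma$ moves freely in an interval containing $1$. The upper bound on $m$ makes imports a small share of incidence at the threshold, and gives $m\le\gamma\Ib/2$.

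A control is \emph{feasible} if $I\le\Ib$ at all times. Its cost is $J_T(u)=\int_0^Tu\,dt$, and $J=J_\infty$. We write $J_T^*$ and $J^*$ for the infima over feasible controls in a given scenario.

\subsection{Policies and Their Additional Cost}

\begin{definition}[Policy]
A \emph{policy with forecast window $W\ge0$} assigns a feasible control to every scenario. If two scenarios have the same $I(0)$ and agree on $[0,t+W]$, their controls must agree on $[0,t]$. The policy is \emph{causal} if $W=0$.
\end{definition}

Such a policy may use the exact state, all past rates, and the next $W$ units of future rates. Its \emph{additional cost} is the supremum of $J(u)-J^*$ over all scenarios. Let $\cC_W$ be the infimum of the additional cost over policies with window $W$.

\begin{definition}[Threshold Policy]
The \emph{threshold policy} is $u^\circ=(\beta S-\gamma+m/\Ib)^+\,\ind_{\{I=\Ib\}}$. Its additional cost is denoted by $\cC^\circ$.
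\end{definition}

The closed loop is equation~\eqref{eq:model} with $u=0$, reflected at $I=\Ib$. It has a unique solution by the standard theory of one-sided reflection~\cite{skorokhod}. Since $u^\circ\le\beta S\,\ind_{\{I=\Ib\}}\le\min\{1,-\dot S/\Ib\}$, the threshold policy is admissible and
\begin{equation}\label{eq:trivial}
J^*\le J(u^\circ)\le1/\Ib,\qquad \cC_W\le\cC^\circ\le1/\Ib.
\end{equation}
For constant rates with $\beta>\gamma$, both the optimal cost and the duration of the intervention have order $1/\Ib$. This is the scale against which costs and forecast windows should be read.

\subsection{Problem Statement}

\begin{problem}[Exact Optimality]\label{p1}
When is one causal policy optimal in every scenario?
\end{problem}
\begin{problem}[Price of Feasibility]\label{p2}
Otherwise, how large is $\cC_W$, which policy attains it, and do forecasts help?
\end{problem}
\begin{problem}[Measurements]\label{p3}
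What is added to the cost if only noisy samples of the state are available?
\end{problem}

\section{Comparison of Controlled Epidemics}\label{sec:comp}

We compare the trajectory $(S,I)$ of a control $u$ with the trajectory $(S^*,I^*)$ of an arbitrary feasible control $u^*$ in the same scenario. We call $u^*$ the \emph{rival}. Set
\[
D=S-S^*,\qquad b=\log(S/S^*),\qquad q=I/I^*.
\]
Both $D$ and $b$ measure the \emph{lag} of $u$ in building immunity, and $D=S^*(e^b-1)\ge S^*b$.

The proofs in Sections~\ref{sec:comp} and~\ref{sec:cost} use $\int_0^t\beta$ as the time variable, and write $u$ and $m$ for $u/\beta$ and $m/\beta$. This preserves costs and turns~\eqref{eq:model} into
\[
\dot S=-SI,\qquad \dot I=(S-\rho-u)I+m,
\]
where $\rho=\gamma/\beta$, $\eps\le m\le\Ib^{5/4}$ and $u\le\bar u/\beta_-$. We call $\int I\,dt$, the decrease of $\log S$, the \emph{depletion}. Differentiation gives
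\begin{gather}
\dot b=I^*(1-q),\qquad \dot D=S^*I^*(1-q)-DI,\label{eq:lag}\\
\frac{d}{dt}\log q=D+u^*-u+\frac mI(1-q).\label{eq:q}
\end{gather}

\subsection{The Largest Lag}

The largest possible lag will be described by the equation
\begin{equation}\label{eq:Q}
Q'(x)=\mu+\frac{x\,Q(x)}{1-Q(x)}.
\end{equation}

\begin{lemma}\label{lem:G}
Let $\mu>0$.
\begin{enumerate}
\item[(a)] Equation~\eqref{eq:Q} has a unique solution $Q:(-\infty,0)\to[0,1)$, and $0\le Q'\le\mu$. Any solution $\tilde Q$ with $\tilde Q(-K)\in[0,1)$ stays in $[0,1)$ on $[-K,0)$ and satisfies $|\tilde Q-Q|(x)\le e^{(x^2-K^2)/2}$ there.
\item[(b)] Continued to the right, $Q$ tends to $1$ at a finite point $G(\mu)\ge0$. The function $G$ is nonincreasing, and $G(\mu)=0$ if and only if $\mu\ge2$.
\item[(c)] $G(\mu)\le\sqrt{2\log(4/\mu)}$ for $\mu<2$, and $G(\mu)\sim\sqrt{2\log(1/\mu)}$ as $\mu\to0$.
\end{enumerate}
\end{lemma}

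\begin{proof}
(a) For $x<0$, the right side of~\eqref{eq:Q} is positive at $Q=0$ and tends to $-\infty$ as $Q\to1$. Hence $[0,1)$ is forward invariant. The difference $\Delta$ of two solutions satisfies $\Delta'=x\Delta/((1-Q_1)(1-Q_2))$, so $|\Delta|'\le x|\Delta|$. This gives the estimate and uniqueness. It also shows that the solutions $Q_K$ with $Q_K(-K)=0$ converge locally uniformly to a solution $Q$. Each $Q_K$ stays below the increasing nullcline $\mu/(\mu-x)$. Hence so does $Q$, and $0\le Q'\le\mu$.

(b) If $Q(0)<1$, then $Q'\ge\mu$ for $x>0$, so $G$ is finite. By comparison, $Q_K$ and $Q$ are nondecreasing in $\mu$, so $G$ is nonincreasing.

Let $\mu\ge2$. At any $x\in[-1,0)$ with $Q=1+x$ we have $Q'=\mu-1-x>1$. Thus $Q\ge1+x$ on $[-1,0)$, and $G=0$.

Let $\mu<2$ and suppose that $Q(0)=1$. Then $r=(1-Q)/|x|\le\mu$ for $x<0$. But
\[
|x|\,r'=r+Q/r-\mu\ge2\sqrt Q-\mu\ge c>0
\]
near $x=0$, which makes $r$ unbounded. Hence $Q(0)<1$ and $G>0$.

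(c) We have $Q(0)\le Q(-1)+\mu\le2\mu$. Also $Q(0)\ge\mu/4$: otherwise $Q'\ge3\mu/4$ on $[-1/2,0]$, which gives $Q(0)\ge3\mu/8$. Multiplying~\eqref{eq:Q} by $(1-Q)/Q$ and integrating over $[0,G]$ yields
\[
\log\frac1{Q(0)}-1+Q(0)=\frac{G^2}2+\int_0^G\frac{\mu(1-Q)}Q\,dx.
\]
Since $Q\ge\mu(1/4+x)$, the last integral lies in $[0,\log(1+4G)]$. Both claims follow.
\end{proof}

\subsection{Optimality of the Threshold Policy}

For $\eta\in[0,1/2]$, call a feasible control \emph{$\eta$-tight} if $u=0$ whenever $I<(1-\eta)\Ib$. The threshold policy is $0$-tight. For $\eps>0$ and $0<s\le1$, let
\[
D_s=\sqrt{s\Ib}\;G(\mu/\sqrt s).
\]

\begin{lemma}\label{lem:barrier}
Let $\eps>0$ and let $u$ be $\eta$-tight. If $q(t_0)\ge1$ and $S^*(t_0)\le s$, then $q(t)\ge1-\eta$ at every $t\ge t_0$ with $D(t)\ge D_s$.
\end{lemma}

\begin{proof}
Put $\mu_s=\mu/\sqrt s$, and let $Q$ be the function of Lemma~\ref{lem:G} for $\mu_s$, extended by $1$ beyond $G(\mu_s)$. Define the locally Lipschitz function
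\[
x=b\sqrt{s/\Ib}\quad\text{if }D\le0,\qquad x=D/\sqrt{s\Ib}\quad\text{if }D\ge0.
\]
In both cases $D\ge\sqrt{s\Ib}\,x$, because $S^*\le s$. Let $\tau=\sqrt{s\Ib}\,t$ and fix $\theta\in(0,1-\eta)$. When $q<\theta$ we have $I<(1-\eta)\Ib$, so $u=0$. Equations~\eqref{eq:lag} and~\eqref{eq:q}, with $I^*\le\Ib$ and $m\ge\eps$, then give
\begin{equation}\label{eq:plane}
\frac{dx}{d\tau}\le1-q,\qquad \frac{dq}{d\tau}\ge qx+\mu_s(1-q).
\end{equation}

Let $\Delta=(\min\{\theta,Q(x)\}-q)^+$, so that $\Delta(t_0)=0$. Where $\Delta>0$ and $Q(x)<\theta$, equations~\eqref{eq:Q} and~\eqref{eq:plane} and $Q'\ge0$ give
\[
\frac{d\Delta}{d\tau}\le(Q'-\mu_s)(1-q)-qx=\frac{x\Delta}{1-Q}\le\frac{G(\mu_s)}{1-\theta}\,\Delta.
\]
Where $\Delta>0$ and $Q(x)\ge\theta$, we have $d\Delta/d\tau=-dq/d\tau\le0$. This is clear for $x\ge0$. For $x<0$, the expression $qx+\mu_s(1-q)$ decreases in $q$ and equals $(1-Q)Q'\ge0$ at $q=Q(x)$.

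Gr\"onwall's inequality now gives $\Delta\equiv0$. If $D\ge D_s$, then $Q(x)=1$, so $q\ge\theta$. Let $\theta\uparrow1-\eta$.
\end{proof}

\begin{theorem}\label{thm:comp}
Let $\eps>0$. In every scenario, an $\eta$-tight control $u$ and any feasible control $u^*$ satisfy, for all $T\ge0$,
\begin{align*}
S(T)-S^*(T)&\le\sqrt{\Ib}\,G(\mu)+\eta,\\
J_T(u)-J_T(u^*)&\le\sqrt{\Ib}\,G(\mu)\int_0^T\!\beta\,dt+\eta\Big[(1+\rho_++\bar u)T+2+\log\frac{\Ib}{I(0)}\Big].
\end{align*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:barrier} with $t_0=0$ and $s=1$. When $D>D_1$, equation~\eqref{eq:lag} gives $\dot D\le\eta S^*I^*=-\eta\dot S^*$. This proves the first inequality.

Let $a=(\log(q/(1-\eta)))^+$. We claim that
\begin{equation}\label{eq:a}
\dot a+u-u^*\le D^++\frac mI\big(\eta-(1-\eta)a\big).
\end{equation}
Where $q<1-\eta$, we have $a=\dot a=u=0$. Elsewhere the claim follows from~\eqref{eq:q} and $q=(1-\eta)e^a\ge(1-\eta)(1+a)$.

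Integrate~\eqref{eq:a}, using $a\ge0$ and $a(0)\le2\eta$. In the original time variable, \eqref{eq:model} gives
\[
\int_0^T\frac mI\,dt\le\log\frac{\Ib}{I(0)}+(\rho_++\bar u)T.
\]
The second inequality follows.
\end{proof}

\begin{corollary}\label{cor:opt}
If $\eps\ge2\Ib^{3/2}$, then in every scenario the threshold policy minimizes both $J_T$ and $S(T)$ among feasible controls, for all $T$ at once. In particular, $\cC^\circ=0$.
\end{corollary}

\begin{proof}
Take $\eta=0$ in Theorem~\ref{thm:comp} and use Lemma~\ref{lem:G}(b).
\end{proof}

Theorem~\ref{thm:main} will show that the constant $2$ cannot be lowered for any causal policy. Together the two results answer Problem~\ref{p1} for small $\Ib$.

\begin{remark}
In Corollary~\ref{cor:opt}, the upper bound on $m$ and the smallness of $\Ib$ serve only to ensure $u^\circ\le\bar u$. For example, let $\beta\le0.16$ per day, the value simulated in~\cite{she}, and let $\Ib=10^{-3}$. Given enough isolation capacity, $1.02$ imported cases per day per $100{,}000$ people make knowledge of the future worthless.
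\end{remark}

\section{The Least Additional Cost}\label{sec:cost}

We now turn to $\mu<2$. Define
\[
\kappa(s)=\frac1{s-\rho_-}+\frac1{\rho_+-s},\qquad
\Phi(\mu)=\int_{\rho_-}^1\frac{G(\mu/\sqrt s)}{\sqrt{8s\kappa(s)}}\,ds.
\]
By Lemma~\ref{lem:G}, $\Phi(\mu)>0$ exactly when $\mu<2$.

\begin{theorem}\label{thm:main}
Let $\Ib\to0$ and $W=o(1/\Ib)$. Suppose that either
\begin{enumerate}
\item[(A)] $\mu\in(0,2)$ is fixed, or
\item[(B)] $\mu\to0$ and $\eps\gg\Ib^2\log(1/\Ib)$.
\end{enumerate}
Then
\[
\cC_W\sim\cC^\circ\sim\frac{\Phi(\mu)}{\sqrt\eps}.
\]
\end{theorem}

In case (A) the right side is $\Phi(\mu)\mu^{-1/2}\,\Ib^{-3/4}$. The worst scenarios then have order $1/\Ib$ waves. Before each wave, prevalence stays low for a time of order $\Ib^{-1/4}$. During this time a lag of order $\Ib^{1/2}$ creates a relative excess of infections of order $\Ib^{1/4}$, which must be removed by isolation.

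The proof occupies the next three subsections. In both cases, Lemma~\ref{lem:G} gives, for small $\Ib$,
\begin{equation}\label{eq:regime}
\Ib^2\le\eps\le2\Ib^{3/2},\qquad \Phi(\mu)\asymp G(\mu)\ge c,\qquad D_1\to0,\qquad G(\mu)\Ib/\sqrt\eps\to0.
\end{equation}
Fix a large integer $N$, and put $\delta=(1-\rho_-)/N<\rho_-/2$ and $s_j=1-j\delta$. Constants may depend on $\delta$, and on $\mu$ in case (A). We first let $\Ib\to0$ and then $\delta\to0$. On $[\rho_-,1]$, the ratio $G(\mu/\sqrt s)/G(\mu)$ is a fixed monotone function in case (A), and tends uniformly to $1$ in case (B). This justifies the passage from Riemann sums to $\Phi$ below.

\subsection{The Cost of the Threshold Policy}

\begin{proposition}\label{prop:upper}
In cases (A) and (B), $\cC^\circ\le(1+o(1))\Phi(\mu)/\sqrt\eps$.
\end{proposition}

\begin{proof}
Let $u=u^\circ$, and fix a scenario, a rival and a finite horizon $T$. All estimates are uniform in these choices. Put $a=(\log q)^+$ and $E(\cT)=\int_\cT(\dot a+u-u^*)\,dt$. Then $J_T(u)-J_T(u^*)\le E([0,T])$. By~\eqref{eq:a}, $E(\cT)\le\int_\cT D^+dt$ for every measurable set $\cT$.

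Once $S^*\le s_{N+1}=\rho_--\delta$, Theorem~\ref{thm:comp} gives $S-\rho+m/\Ib<0$, so $u=0$ from then on. We may therefore assume $S^*(T)\ge s_{N+1}$. For $0\le j\le N$, we bound $E$ on the time interval where $S^*\in[s_{j+1},s_j]$. Write $s=s_j$.

\emph{Step 1: lag inherited from earlier times.} Before the first time in this interval at which $q\ge1$, we have $u=a=0$, so $E\le0$. After that time, Lemma~\ref{lem:barrier} and~\eqref{eq:lag} show that $D\ge D_s$ implies $q\ge1$ and $\dot D\le0$. Hence, among the remaining times, those with $D>D_s$ form an initial interval. On it,
\[
\frac d{dt}(D+I-I^*)=-\rho(I-I^*)-uI+u^*I^*\le-\Ib\,(u-u^*),
\]
so $\int(u-u^*)\,dt\le D_1/\Ib+1$.

For $q\ge1$, equation~\eqref{eq:q} gives $\frac d{dt}\log q\le C-\eps(q-1)/\Ib$. Thus $q\le1+C\Ib/\eps$ and $a=O(\log(1/\Ib))$ at all times. The initial interval therefore contributes $O(D_1/\Ib+\log(1/\Ib))$ to $E$.

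\emph{Step 2: troughs.} In the rest of the interval, $D\le D_s$. Let $\cT$ run from the first to the last time there with $D\ge0$. The other times contribute at most $0$. Since $S$ is decreasing, $s_{j+1}\le S\le s_j+D_1$ on $\cT$. Hence
\[
\int_\cT I\,dt\le\Lambda_j:=\log\frac{s_j+D_1}{s_{j+1}}.
\]
In particular, the time spent in $\cT$ with $I\ge\delta\Ib$ is at most $\Lambda_j/(\delta\Ib)$.

A \emph{trough} is a maximal subinterval of $\cT$ on which $I<\Ib$ and in which $I$ falls below $\delta\Ib$. For the $i$th trough, which starts at time $\sigma$, put $L_i=\int I\,\ind_{\{I<\delta\Ib\}}dt$, the integral being over the trough. Let $y\ge0$ solve
\[
\dot y=\ind_{\{I<\delta\Ib\}}-\eps y/I,\qquad y(\sigma)=0.
\]
Since $2y-2\eps y^2/I\le I/(2\eps)$, we have $y^2\le L_i/(2\eps)$. In the trough $u=0$, and~\eqref{eq:a} gives $\dot a\le u^*+D_s-\eps a/I$. By comparison,
\[
a(t)\le a(\sigma)+\int_\sigma^t\big(u^*+D_s\ind_{\{I\ge\delta\Ib\}}\big)\,dt'+D_s\,y(t).
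\]
Outside the troughs $I\ge\delta\Ib$. Therefore
\begin{equation}\label{eq:E}
E(\cT)\le\frac{D_s\Lambda_j}{\delta\Ib}+\frac{D_s}{\sqrt{2\eps}}\sum_i\sqrt{L_i}.
\end{equation}

\emph{Step 3: counting depletion.} All troughs except at most two begin and end at $I=\Ib$. When $\delta\Ib\le I<\Ib$, we have $m/I\le\Ib^{1/4}/\delta$, so for small $\Ib$,
\[
-(\rho_+-s_{j+1})I\le\dot I\le(s_j+\delta-\rho_-)I.
\]
The descent to $\delta\Ib$ and the ascent from it thus use depletion at least $A_j\Ib$, where
\[
A_j=(1-\delta)\Big(\frac1{\rho_+-s_{j+1}}+\frac1{s_j+\delta-\rho_-}\Big).
\]
Hence $\sum_i(L_i+A_j\Ib)\le\Lambda_j+2A_j\Ib$. Insert $\sqrt{L_i}\le(L_i+A_j\Ib)/(2\sqrt{A_j\Ib})$ in~\eqref{eq:E} and sum over $j$. By~\eqref{eq:regime},
\[
J_T(u)-J_T(u^*)\le\frac1{\sqrt\eps}\sum_{j=0}^NG(\mu/\sqrt{s_j})\sqrt{\frac{s_j}{8A_j}}\,\log\frac{s_j}{s_{j+1}}+o\Big(\frac{G(\mu)}{\sqrt\eps}\Big).
\]
The sum is a Riemann approximation of $\Phi(\mu)$, and the result follows.
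\end{proof}

\subsection{Forcing a Policy to Lag}

For the lower bound we first show that any policy can be made to lag by almost the amount allowed in Lemma~\ref{lem:barrier}. The following notion describes how a large lead turns into a lag.

\begin{definition}[Trap]
Positive numbers $(g,K,\Theta,\nu)$ with $K\ge\max\{32,8g\}$ form a \emph{trap for $\mu_0$} if the following holds. Whenever Lipschitz functions $x,q$ on $[0,\Theta]$ satisfy $0<q\le1$, $x(0)\in[-2K,-K]$, $dx/d\tau=1-q$, and
\begin{equation}\label{eq:trap}
\frac{dq}{d\tau}\le q\,(x+\nu|x|)+\mu_0(1-q)\qquad\text{while }x<g,
\end{equation}
we have $x(\Theta)\ge g$.
\end{definition}

\begin{lemma}\label{lem:trap}
Let $0<\delta<1$. For every $\mu_0\in(0,2)$ there is a trap with $g=(1-\delta)G(\mu_0)$. For all sufficiently small $\mu_0$, one can take $K=8g$, $\Theta=45g$, and $\nu$ depending only on $\delta$.
\end{lemma}

\begin{proof}
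Take $\nu\le1/2$. While $x\le-K/2$ we have $dq/d\tau\le2-Kq/4$, so $q\le e^{-K\tau/4}+8/K$. This is at most $1/2$ for $\tau\ge1$. Hence $x$ reaches $-K/2$ at a time in $[1,1+3K]$, with $q\le1/2$. Let $\tilde Q$ solve
\[
\tilde Q'=\mu_0+\frac{(x+\nu|x|)\tilde Q}{1-\tilde Q},\qquad \tilde Q(-K/2)=\tfrac12.
\]
Suppose that $\tilde Q$ exists and is less than $1$ on $[-K/2,g]$. Regarding $q$ as a function of $x$ gives $q\le\tilde Q(x)$ there. We then have a trap for any
\[
\Theta\ge1+3K+\frac{K/2+g}{1-\max\tilde Q}.
\]

Fix $\mu_0$ and first take $\nu=0$. By Lemma~\ref{lem:G}(a), $\tilde Q(-1)\to Q(-1)$ as $K\to\infty$, and $Q<1$ on $[-1,g]$. By continuous dependence, the supposition holds for some large $K$. For that $K$, it also holds for small $\nu>0$.

Now let $\mu_0\to0$. Take $K=8g$, and choose $\nu$ with $(1+\nu)/(1-\nu)=1+\delta$. By Lemma~\ref{lem:G}(c), $g\to\infty$ and eventually $g^2/2\le(1-\delta)\log(1/\mu_0)$. On $[-4g,0]$ we have $\tilde Q'\le\mu_0+x\tilde Q/2$, so
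\[
\tilde Q(x)\le\tfrac12e^{x^2/4-4g^2}+4g\mu_0\le\tfrac34.
\]
On $[0,g]$, as long as $\tilde Q\le\nu$, we have $\tilde Q'\le\mu_0+(1+\delta)x\tilde Q$. Thus
\[
\tilde Q\le\big(e^{-4g^2}+5g\mu_0\big)e^{(1+\delta)g^2/2}\le e^{-3g^2}+5g\mu_0^{\delta^2}\to0.
\]
So $\tilde Q$ never reaches $\nu$ on $[0,g]$, and $\Theta=45g$ suffices.
\end{proof}

Fix a policy with window $W$. We build a scenario with $\beta\equiv1$, $m\equiv\eps$ and $I(0)=\Ib$ by defining $\rho$ and a rival on successive time intervals. Every assertion about the policy's trajectory will hold however the scenario is continued beyond the part already built.

If $I^*=\Ib$, the choice $\rho=S^*+\eps/\Ib$ keeps the rival at the threshold with $u^*=0$. We call this a \emph{plateau}. On a plateau $q\le1$, since the policy is feasible, and so $b$ is nondecreasing.

\begin{lemma}\label{lem:force}
Let $(g,K,\Theta,\nu)$ be a trap for $\mu_0<2$. Suppose that at time $t_0$,
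\[
I^*=\Ib,\qquad b\ge0,\qquad s:=S^*\ge\rho_-+\delta,\qquad \mu/\sqrt s\le\mu_0.
\]
Suppose also that $\eps\ge\Ib^2$ or $W=0$, and that $(K+\Theta)\sqrt{\Ib}$ and $W\Ib$ are below a constant depending only on $\nu,\delta,\rho_\pm$. Then the construction extends to a time $t_1$ at which $I^*=\Ib$ and $b\ge g\sqrt{\Ib/s}$. On $[t_0,t_1]$,
\[
\int u^*dt\le CK^2,\qquad \int I^*dt\le C(K+\Theta)\sqrt{\Ib},\qquad b\ge-CK\sqrt{\Ib}.
\]
If $W=0$, then $t_1-t_0\le C(K+\Theta)/\sqrt{\Ib}$. Here $C$ depends only on $\delta$ and $\rho_\pm$.
\end{lemma}

\begin{proof}
Write $x=b\sqrt{s/\Ib}$. Since $K\ge32$, the hypotheses force $\Ib$ to be small.

\emph{Step 1: two candidates.} Continue the rival in two ways under the same rates. Candidate~1 follows a plateau, which defines $\rho$. Candidate~2 has $I_2=\Ib\max\{e^{-(t-t_0)/2},1/2\}$, which requires
\[
u_2=S_2-S_1+\eps/I_2-\eps/\Ib-\dot I_2/I_2.
\]
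Stop at the time $t'$ when $\log(S_2/S_1)=\frac32K\sqrt{\Ib/s}$. Then $t'-t_0\le CK/\sqrt{\Ib}$. Moreover, $0\le u_2\le1$ and $\int u_2\,dt\le CK^2$. The policy's lags behind the candidates satisfy $x_1(t')\ge0$ and $x_2(t')=x_1(t')-\frac32K$.

\emph{Step 2: choosing the rival.} Put $\rho=\rho_+$ on $[t',t'+W]$, and let neither candidate isolate. The scenario on $[0,t'+W]$ now determines $x_1(t')$. Select candidate~1 if $x_1(t')\ge g+1$, and candidate~2 otherwise. Then put $\rho=\rho_-$ and $u^*=0$ until the selected rival reaches $\Ib$.

On $[t',t'+W]$, every trajectory satisfies $\dot I\le-(\rho_+-1)I+\eps$. Thus the candidates remain feasible, and each feasible trajectory has depletion at most $C(\Ib+\eps W)$. At time $t'+W$ we have $I^*\ge\min\{\Ib/2,\eps/\rho_+\}$, and $I^*\ge\Ib/2$ if $W=0$. Afterwards $I^*$ grows at exponential rate at least $\delta/2$, so it reaches $\Ib$ within time $C\log(1/\Ib)$.

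Over the whole step, each depletion, and hence the change in $b$, is therefore at most $C(\Ib\log(1/\Ib)+\eps W)\le\sqrt{\Ib}$. So $x$ changes by at most $1$. At the end of the step, either $x\ge g$ or $x\in[-2K,-K]$.

\emph{Step 3: a plateau.} Follow a plateau for time $\Theta/\sqrt{s\Ib}$, and let $\tau$ be $\sqrt{s\Ib}$ times the elapsed time. Then $dx/d\tau=1-q\ge0$. While $-2K\le x<g$, the smallness of $(K+\Theta)\sqrt{\Ib}$ gives
\[
\frac D{\sqrt{s\Ib}}=\frac{S^*}s\cdot\frac{e^b-1}b\,x\le x+\nu|x|.
\]
Since $u\ge0$ and $\mu/\sqrt s\le\mu_0$, equation~\eqref{eq:q} implies~\eqref{eq:trap}. In both cases $x\ge g$ at the end.

Adding the estimates of the three steps gives the stated bounds. The depletion is small enough that $S^*\ge\rho_-+\delta/2$ throughout, so $\rho$ stays in $[\rho_-,\rho_+]$.
\end{proof}

\subsection{Turning Lag into Cost}

Return to cases (A) and (B). Fix $j\le N-2$ with $\mu_0:=\mu/\sqrt{s_{j+1}}<2$, and set
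\[
g=(1-\delta)G(\mu_0),\quad \lambda=g\sqrt{\Ib/s_j},\quad
\kappa_j=\frac1{\rho_+-s_j}+\frac1{s_{j+1}-\rho_-},\quad \ell=\sqrt{2\kappa_j\Ib/\eps}.
\]
By~\eqref{eq:regime},
\begin{equation}\label{eq:scales}
\ell\ge c\Ib^{-1/4},\qquad \lambda\ell\to0,\qquad \Ib\ell/\lambda\to0.
\end{equation}
A \emph{wave} starts with $I^*=\Ib$, has $u^*=0$, and consists of three stages:
\begin{enumerate}
\item $\rho=\rho_+$ for time $\log^2(1/\Ib)$;
\item $\rho=S^*$ for time $\ell$;
\item $\rho=\rho_-$ until $I^*=\Ib$.
\end{enumerate}

\begin{lemma}\label{lem:wave}
Suppose that $S^*\in[s_{j+1},s_j]$ during a wave, and that $b=b_0\ge\lambda/2$ at its start. Then $b\ge\underline b:=\min\{b_0,\lambda\}-C\Ib\lambda\ell$ throughout the wave. Moreover, uniformly over such waves and all policies,
\[
\int I^*dt\le(2+o(1))\kappa_j\Ib,\qquad \int u\,dt\ge(1-o(1))\,s_{j+1}\underline b\,\ell/2.
\]
\end{lemma}

\begin{proof}
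The rival's depletion in stage~1 is at most $(1+o(1))\Ib/(\rho_+-s_j)$. In the second half of that stage, $I^*=O(\eps)$. In stage~2 we have $\dot I^*=\eps$, so the depletion is $\eps\ell^2/2+O(\eps\ell)\sim\kappa_j\Ib$. In stage~3 it is at most $\Ib/(s_{j+1}-\rho_-)$. This proves the bound on $\int I^*dt$. The wave lasts at most $2\ell$.

If $b_0>2\lambda$, then $\dot b\ge-\Ib$ and~\eqref{eq:scales} give $b\ge\lambda$ throughout. Otherwise $b\le2\lambda+C\Ib\le3\lambda$, so $D\le C\lambda$. Put $z=\log q$. At the start $z\le0$, and $\dot z\le D$ when $z>0$. Hence $z\le C\lambda\ell$ and $\dot b\ge-C\lambda\ell I^*$. In both cases $b\ge\underline b>0$.

Let $t_a$ and $t_e$ be the start and end of the wave. By~\eqref{eq:q},
\[
\dot z=D-u+\frac\eps{I^*}(e^{-z}-1)\ge D-u-\frac\eps{I^*}z.
\]
Multiply by $w(t)=\exp(-\int_t^{t_e}\eps/I^*)\le1$ and integrate. Feasibility gives $z(t_e)\le0$, so
\[
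\int u\,dt\ge\int wD\,dt+w(t_a)z(t_a).
\]
Since $u$ is bounded, $I\ge c\eps$ at all times, and thus $|z(t_a)|\le C\log(1/\Ib)$. The second half of stage~1 gives $w(t_a)\le e^{-c\log^2(1/\Ib)}$. The last term is therefore $o(\lambda\ell)$.

In stage~3, $I^*$ grows exponentially from at least $\eps\ell$, so $w\ge1-C/\ell$ there. In stage~2, $\eps/I^*=\dot I^*/I^*$, so $w$ is proportional to $I^*$. At time $r$ into stage~2 we thus have $w\ge(1-C/\ell)\,r/\ell$. Integrating against $D\ge s_{j+1}\underline b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:trivial} and Proposition~\ref{prop:upper}, it remains to bound $\cC_W$ from below. For $j$ as above, take the trap of Lemma~\ref{lem:trap}, which has $K+\Theta=O(g)$ in both cases. Put $n=\lceil\Ib^{-1}\sqrt{\lambda/\ell}\,\rceil$. By~\eqref{eq:scales}, $n\Ib\gg\lambda$ and $n\Ib\ell\to0$.

A \emph{cycle} consists of one application of Lemma~\ref{lem:force} followed by $n$ waves. While $S^*\in[s_{j+1},s_j]$, Lemma~\ref{lem:force} produces $b\ge\lambda$. Lemma~\ref{lem:wave} then gives $b\ge(1-Cn\Ib\ell)\lambda\sim\lambda$ during all $n$ waves, so another cycle can follow. In each cycle:
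\begin{itemize}
\item the policy pays at least $(1-o(1))\,n s_{j+1}\lambda\ell/2$;
\item the rival pays $O(g^2)=O(\lambda^2/\Ib)=o(n\lambda\ell)$;
\item the rival's depletion is at most $O(\lambda)+(2+o(1))n\kappa_j\Ib=(2+o(1))n\kappa_j\Ib$, which tends to $0$.
\end{itemize}
We can therefore run $(1-o(1))\log(s_j/s_{j+1})/(2n\kappa_j\Ib)$ cycles before $S^*$ leaves $[s_{j+1},s_j]$. The policy's excess cost over these cycles is at least
\[
(1-o(1))\,\frac{1-\delta}{\sqrt\eps}\;G(\mu/\sqrt{s_{j+1}})\,\frac{s_{j+1}}{\sqrt{8s_j\kappa_j}}\,\log\frac{s_j}{s_{j+1}}.
\]

Follow a plateau until $S^*=s_{j+1}$, and proceed to the next $j$. We start at $j=0$ and continue while $j\le N-2$ and $\mu/\sqrt{s_{j+1}}<2$. Finally put $\rho=\rho_+$ and $u^*=0$ forever, which keeps the rival feasible. The sum of the excess costs is $(1-\delta-o(1))/\sqrt\eps$ times a Riemann approximation of $\Phi(\mu)$. The estimates are uniform over policies, so letting $\delta\to0$ proves the theorem.
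\end{proof}

\begin{remark}
In these scenarios the rival pays a vanishing fraction of what the policy pays. In cases (A) and (B), no policy with $W=o(1/\Ib)$ therefore keeps $J/J^*$ bounded.
\end{remark}

\begin{remark}
The construction keeps $\beta$ constant and varies $\gamma$. If $\beta_-\le\rho_-/\rho_+$, the time change of Section~\ref{sec:comp} realizes the same trajectories with $\gamma\equiv\rho_-$, $\beta=\rho_-/\rho$ and $m=\eps\beta$. It does not lengthen the forecast window. The lower bounds of this section thus also hold when the removal rate is constant and known.
\end{remark}

\subsection{Few or No Imported Cases}

At the lower end of case (B), the additional cost reaches the order of the entire cost.

\begin{corollary}\label{cor:few}
Let $\Ib\to0$ and $W=o(1/\Ib)$. If $\eps\gg\Ib^2\log(1/\Ib)$, then $\cC^\circ=o(1/\Ib)$. If $\eps=O(\Ib^2\log(1/\Ib))$, then $\cC_W\asymp1/\Ib$.
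\end{corollary}

\begin{proof}
Lowering $\eps$ enlarges the set of scenarios, so $\cC^\circ$ and $\cC_W$ are nonincreasing in $\eps$. The first claim follows from Theorem~\ref{thm:main} applied to $\min\{\eps,\Ib^{7/4}\}$.

For the second, suppose that $\Ib\cC_W\to0$ along a sequence. Choose $A\to\infty$ with $A\le\log(1/\Ib)$ and $\sqrt A\,\Ib\cC_W\to0$. Theorem~\ref{thm:main}, applied to $A\Ib^2\log(1/\Ib)\ge\eps$, gives $\cC_W\ge c/(\sqrt A\,\Ib)$. This is a contradiction. The upper bound is~\eqref{eq:trivial}.
\end{proof}

The scenarios behind Corollary~\ref{cor:few} still have some imports. The next result treats the closed population of~\cite{acemoglu,she}.

\begin{proposition}\label{prop:closed}
Consider only scenarios with $m\equiv0$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all small $\Ib$, every causal policy has $J(u)-J^*\ge c/\Ib$ in some scenario.
\item[(b)] If $I\ge\Ib e^{-L}$ on $[0,T]$ under the threshold policy, then $J_T(u^\circ)-J_T^*\le\sqrt{2L\Ib}\;T$.
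\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\delta=(1-\rho_-)/2$ and $\mu_0=e^{-r^2/\Ib}$, where $r>0$ is a small constant. The trap of Lemma~\ref{lem:trap} has $g\asymp K\asymp\Theta\asymp r/\sqrt{\Ib}$. Apply Lemma~\ref{lem:force} at time $0$. This takes time at most $Cr/\Ib$, during which $D\ge-Cr$, and ends with $b\ge cr$.

Follow a plateau until the time $T$ when $S^*=\rho_-+\delta/2$. It lasts at least $c/\Ib$, and $D\ge cr$ on it. The constants do not depend on $r$. Since $m=0$ and $q(T)\le1$, equation~\eqref{eq:q} gives
\[
J_T(u)-J_T(u^*)\ge\int_0^TD\,dt\ge(cr-Cr^2)/\Ib.
\]
Choose $r$ small, and finish the scenario with $\rho=\rho_+$ and $u^*=0$.

(b) For any rival, $q\ge e^{-L}$. Let $V=D^2/2+\Ib(-\log q)^+$ and suppose $D>0$. If $q\ge1$, then $\dot D\le0$. If $q<1$, then $u=0$, $\dot D\le\Ib$ and $\frac d{dt}\log q\ge D$. In both cases $\dot V\le0$. Since $V\le L\Ib$ when $D=0$, we obtain $D\le\sqrt{2L\Ib}$. Now integrate~\eqref{eq:a} with $\eta=0$; its derivation does not use $\eps>0$.
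\end{proof}

Theorem~\ref{thm:main}, Corollary~\ref{cor:few} and Proposition~\ref{prop:closed} answer Problem~\ref{p2} in the stated regimes. In particular, the optimality result of~\cite{acemoglu} does not extend to arbitrary rates in a closed population, even to leading order.

\section{Sampling and Measurement Error}\label{sec:noise}

We return to the original time variable and adopt the measurement model of~\cite{she}. At times $kh$, the controller receives readings $\hat S,\hat I$ of $S,I$ with errors at most $v$. It does not observe the rates. Put $\zeta=v/\Ib+h$ and $M=\rho_++\bar u+2$, so that $|\dot I|\le M\Ib$ whenever $I\le\Ib$.

\begin{definition}[Sampled Threshold Policy]\label{def:samp}
On $[kh,(k+1)h)$, set $u=\bar u$ if $\hat I(kh)+v+Mh\Ib\ge\Ib$, and $u=0$ otherwise.
\end{definition}

This policy overestimates prevalence, as in~\cite{she}, but needs no estimate of the rates.

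\begin{theorem}\label{thm:noise}
There are $c,C,\zeta_0>0$, depending only on $\beta_-,\rho_\pm,\bar u$, such that the following hold when $\zeta\le\zeta_0$.
\begin{enumerate}
\item[(a)] Let $\eps>0$. For every scenario and all admissible errors, the policy of Definition~\ref{def:samp} is feasible, and for all $T$,
\[
J_T(u)-J_T^*\le\sqrt{\Ib}\,G(\mu)\,T+C\zeta\Big(1+T+\log\frac{\Ib}{I(0)}\Big).
\]
\item[(b)] Let $\Ib\le\zeta_0$, $\eps\le\Ib^{5/4}/2$ and $T=1/\Ib$. Consider a deterministic controller that uses only the readings received so far and is feasible for all scenarios and errors. It has $J_T(u)-J_T^*\ge c\zeta T$ in some scenario with $I(0)=\Ib$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\eta=2v/\Ib+2Mh\le1/2$, and suppose inductively that $I(kh)\le\Ib$. If $u=0$ on the next interval, then $I(kh)<\Ib-Mh\Ib$, so $I$ stays below $\Ib$. If $u=\bar u$, then $\dot I\le0$ whenever $I\ge\Ib/2$, so again $I\le\Ib$. In this second case, $I\ge\Ib-2v-2Mh\Ib$ on the whole interval. The control is thus feasible and $\eta$-tight, and Theorem~\ref{thm:comp} applies.

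(b) Let $\alpha=\frac14\min\{1-\rho_-,\rho_+-1\}$ and $T_0=\alpha/(2\Ib)$. Take $\beta\equiv1$, $m\equiv\eps$ and $I(0)=\Ib$. Follow a plateau on $[0,T_0]$, and put $\gamma=1+\alpha$ afterwards. For small $\zeta_0$ we have $|\gamma-1|\le\alpha$, and $u^*=0$ is feasible. Give the controller exact readings, and let $u,S,I$ be the result. Define
\begin{gather*}
\xi(t)=\min\big\{\alpha t,\ \log(1+v/\Ib)+\alpha\operatorname{dist}(t,h\mathbb Z)\big\},\\
\tilde\beta=e^{-\xi},\qquad \tilde\gamma=\gamma-\dot\xi-(1-e^{-\xi})S,\qquad \tilde m=e^\xi\eps.
\end{gather*}
For small $\zeta_0$, these rates satisfy Assumption~\ref{as}. Substitution shows that, with these rates and the same control, the trajectory is $(S,e^\xi I)$. At sampling times $(e^\xi-1)I\le v$, so the original readings are admissible for it. The controller therefore applies the same control, and feasibility forces $I\le e^{-\xi}\Ib$.

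In the first scenario it follows that $b(t)\ge\Ib\int_0^t(1-e^{-\xi})\ge c\zeta\Ib t$ for $1\le t\le T_0$. Since $q\le1$ on $[0,T_0]$, equation~\eqref{eq:q} gives $J_{T_0}(u)\ge\int_0^{T_0}D\,dt\ge c\zeta/\Ib$.
\end{proof}

Theorem~\ref{thm:noise} addresses Problem~\ref{p3} on finite horizons. For example, let $2\Ib^{3/2}\le\eps\le\Ib^{5/4}/2$ and $I(0)=\Ib$, with $\Ib$ and $\zeta$ small. The least worst-case additional cost on $[0,1/\Ib]$ then has order $v/\Ib^2+h/\Ib$.

\section{Conclusion}\label{sec:conc}

We determined how much optimality a deterministic policy must give up to keep a time-varying SIR epidemic below a small threshold, when the rates are bounded and isolation capacity is ample. Nothing is lost if imports are at least $2\Ib^{3/2}$ times the transmission rate. In the two regimes of Theorem~\ref{thm:main}, the least worst-case loss is asymptotic to $\Phi(\mu)/\sqrt\eps$, and the threshold policy attains it without forecasts. From $\eps\asymp\Ib^2\log(1/\Ib)$ downward, the loss has the order of the entire cost.

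These are worst-case results for a deterministic model. The scenarios that attain Theorem~\ref{thm:main} are finely tuned and last much longer than $1/\Ib$. On horizons of order $1/\Ib$, Theorem~\ref{thm:comp} gives a smaller bound. We have not determined the sharp infinite-horizon cost under measurement error, nor treated randomized policies or scarce isolation capacity.

\end{document}
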